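# Height Thresholds for Ray Projection in Set-Covering Column Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porumbel's Integer Ray Method optimizes the dual polytope of a Column Generation model by intersecting it with integer rays. The intersection sub-problem is cheap as long as the largest ray coefficient, the *height* $K$, stays small. We ask what any algorithm can achieve if it only reaches the polytope through such rays. For Set-Covering models with $n$ elements, unit costs and unit demands, we find a sequence of thresholds. Fix an approximation ratio strictly between the integers $m\ge1$ and $m+1$. Polynomially many rays suffice when $K$ is at least a large constant times $n^{1/m}$. When $K$ is at most a small constant times $n^{1/m}$, the number of rays required is $\exp(\Theta(n/K^{m-1}))$, even with randomization. For $K=n^{o(1)}$, the best ratio reachable with polynomially many rays is $(1+o(1))\ln n/H_K$, where $H_K=1+\frac12+\dots+\frac1K$. For ratio $1+\varepsilon$, with $2^{-n/\ln^2n}\le\varepsilon\le1/72$, the threshold is $K=\Theta(n/\varepsilon)$. For fixed $K$, and for $K=n^\alpha$ with $\alpha<1/m$, we also construct explicit models whose sub-problem is polynomial up to height $K$, but whose LP is NP-hard to approximate below the corresponding ratio.

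## 1 Introduction

Column Generation (CG) for a Set-Covering problem can be viewed as solving the dual Linear Program (LP)

$$\mathrm{OPT}=\max\{\mathbf 1^\top x:\ x\in\mathcal P\},\qquad \mathcal P=\{x\ge \mathbf 0:\ x(a)\le1\ \ \forall a\in\mathcal A\}.\tag{1.1}$$

Here $\mathcal A$ is a very large family of *configurations* (patterns, routes, clusters) on $n$ elements, and $x(a)=\sum_{e\in a}x_e$.

The Integer Ray Method (IRM) of Porumbel [16] accesses $\mathcal P$ through the *intersection sub-problem*. This takes an integer ray $r$ and returns the largest $t^*$ with $t^*r\in\mathcal P$, together with a constraint tight at $t^*r$. The sub-problem is solved by Dynamic Programming (DP) over the profits $r(a)$, so it is fast when $r$ has small coefficients. The IRM therefore starts with coarse rays and doubles their coefficients when it stalls. In the experiments of [16, §5.3], the coefficients usually remain at most 32.

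One could hope to keep the rays this small in general, by choosing them better or by making better use of the returned constraints. We determine how far such improvements can go. Call the largest coefficient of a ray its *height*, and let $N$ be the number of rays of height at most $K$ needed to approximate (1.1) within ratio $R$. Our main results are as follows.

| Target ratio $R$ | $N$ is polynomial if | Below the threshold |
|---|---|---|
| fixed, $m<R<m+1$ (Theorem 1) | $K\ge An^{1/m}$ | $N=\exp(\Theta(n/K^{m-1}))$ if $K\le n^{1/m}/A$ |
| $\gamma\ln n/H_K$, with $K=n^{o(1)}$ (Theorem 2) | $\gamma>1$ | $N=\exp(n^{1-\gamma+o(1)})$ if $0<\gamma<1$ |
| $1+\varepsilon$, with $2^{-n/\ln^2n}\le\varepsilon\le\frac1{72}$ (Theorem 3) | $K\ge 2n/\varepsilon$ | $N=\exp(\Omega(n/\log\frac1\varepsilon))$ if $K\le\frac{n}{5000\varepsilon}$ |

Here $m$ is a positive integer, $A$ depends only on $R$, and $\gamma$ is fixed. We single out three consequences.

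**The achievable ratio moves in integer steps.** With polynomially many rays, heights $n^{0.51}$ and $n^{0.99}$ both give ratio $2+o(1)$ and nothing better. Heights $n^{0.34}$ and $n^{0.49}$ both give $3+o(1)$.

**A bounded number of doublings can replace exponentially many iterations.** Across a constant-factor window around $K=n^{1/m}$, the number of rays drops from $\exp(\Theta(n^{1/m}))$ to $O(n^2\log n)$.

**The obstacle persists when the model is given explicitly.** For every fixed $K$, there is a model whose intersection sub-problem is polynomial at height $K$ and NP-hard at height $K+1$ (Theorem 4 and its corollary).

The hard instances in Theorems 1–4 are purpose-built Set-Covering families. For Cutting-Stock itself, we prove a narrower statement, which limits the lower bounds $\mathbf 1^\top(t^*r)$ that the IRM reports.

### 1.1 Context and Related Ideas

#### 1.1.1 Small Integer Multipliers

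The convergence proof of [16] gives no explicit bound on the height. Positive results are classical at the two ends of the range. At $K=1$, the greedy covering algorithm gives ratio $H_n$ [15]. At $K\approx n/\varepsilon$, profit rounding as in Ibarra and Kim [12] gives $1+\varepsilon$; integer scaling is also used to compute safe CG bounds [11]. We show that both ends are optimal, and we fill in the range between them. We know of no earlier lower bound for algorithms restricted to rays of a given height.

For graph coloring, the best bound from a single 0/1 ray is the *Hall ratio*. It was separated from the LP value in [2, 7], and Steiner [18] obtained a gap of $(\log n)^{1-o(1)}$. These constructions use layers of growing size and equal total weight, and our "ladders" follow the same principle. Those results concern the value of one ray on a graph. Ours concern everything that can be inferred from many adaptive rays on a general family, and they imply nothing about graphs.

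#### 1.1.2 Optimization with Restricted Oracles

With an unrestricted pricing oracle, (1.1) is solved by polynomially many calls [9], and known iteration lower bounds such as [13] are accordingly polynomial. Limited precision can be overcome by iterative refinement when the oracle is a full LP solver [8]. Theorem 3 shows that short rays from the origin admit no such refinement.

We borrow several general techniques. Hiding a random set from an oracle is standard; see [1, 14] for demand and linear optimization oracles, and [3] for comparisons between restricted kinds of queries. Our algorithms use the ellipsoid method with approximate separation, as in [4]. Trading partial enumeration against the greedy ratio appears in [5] for integer Set-Covering. Turning a hidden set into an NP-hard instance by list decoding is an idea of Dobzinski and Vondrák [6].

### 1.2 Paper Organization

Section 2 defines the model and gives the algorithms. Section 3 constructs covers that short rays do not detect, and Section 4 derives the three thresholds. Section 5 treats explicit problems, including Cutting-Stock. Section 6 concludes.

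## 2 Optimizing with Rays of Bounded Height

### 2.1 Formal Definition

An *instance* is a family $\mathcal A$ of subsets of a ground set $E$, with $|E|\le n$. The family contains all singletons and is closed under taking subsets. Hence $[0,\frac1n]^E\subseteq\mathcal P\subseteq[0,1]^E$ and $\mathrm{OPT}\ge1$. For $x\ge\mathbf 0$, we write $\|x\|=x(E)$.

**Definition 1.** A *$K$-ray* is a nonzero vector $r\in\{0,\dots,K\}^E$. On input $r$, an *intersection oracle* returns $t^*=1/\max_{a\in\mathcal A}r(a)$ and a configuration attaining the maximum. An algorithm has *ratio* $R$ if, for every instance and every intersection oracle for it, it returns a number in $[\mathrm{OPT}/R,\mathrm{OPT}]$ with probability at least $2/3$. We denote by $N(n,K,R)$ the least worst-case number of calls made by such an algorithm, when it accesses $\mathcal A$ only through $K$-rays.

As in [16, Definition 1], the oracle may return any first-hit constraint. Negative ray coefficients would be useless, because $x\ge\mathbf 0$ blocks such rays at the origin. The computation between calls is not limited.

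### 2.2 From Approximate Separation to Optimization

An *$R$-test* takes a rational $x\in[0,1]^E$. It either returns some $a\in\mathcal A$ with $x(a)>1$, or it accepts $x$. It may accept only if $\|x\|\le R\cdot\mathrm{OPT}$.

**Proposition 1.** *For $0<\eta\le1$, ratio $(1+\eta)R$ can be reached deterministically with $O(n^2\log(2n/\eta))$ calls to an $R$-test and polynomial additional work.*

*Proof.* Run the central-cut ellipsoid method [9, §3.2] from a ball around the unit cube. If the center $x$ lies outside the cube, or if the test returns a configuration, cut with the violated inequality. If the test accepts $x$, cut with $\mathbf 1^\top y\ge\|x\|$.

Let $v$ be the largest accepted value of $\|x\|$, or $0$ if nothing is accepted. No cut removes a point of $\mathcal P$ of value at least $v$. Suppose $v<\mathrm{OPT}/(1+\eta)$, and let $x^*$ be optimal. Then every ellipsoid contains $(x^*+\eta\mathcal P)/(1+\eta)$, whose volume is at least $(\eta/2n)^n$. Each step multiplies the volume by $e^{-\Omega(1/n)}$, so this is impossible after the stated number of steps. We can thus return $v/R$. □

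### 2.3 Three Tests

**Proposition 2.** *Let $m\ge1$ be an integer and $0<\varepsilon<1$. There is an $R$-test using only $K$-rays in each of the following cases:*

*(a) $R=m+n/K^m$, with $m$ rays;*

*(b) $R=m/(1-\varepsilon)$, with $2^s+m$ rays, where $s=\min\{n,\lceil n/(\varepsilon K^{m-1})\rceil\}$;*

*(c) $R=\frac1{1-\varepsilon}\left(2+\frac{\ln(n/(\varepsilon s))}{H_K}\right)$, with $2^s+nK$ rays, for any integer $1\le s\le n$.*

*Proof.* Assume $x\ne\mathbf 0$. To *probe* a point $tr\le x$, we solve the sub-problem on $r$ (zero vectors are skipped). If $t^*<t$, the returned configuration satisfies $x(a)\ge t\,r(a)>1$, and the test returns it. Otherwise $tr\in\mathcal P$, so $t\|r\|\le\mathrm{OPT}$. Each test accepts if it finds no violated configuration. We use three building blocks.

**Digits.** Let $\mathbf 0\le y\le x$ have all coordinates at most $\mu$. Put $t_j=\mu/K^j$ and $y^0=y$, and define
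$$r^j=\lfloor y^{j-1}/t_j\rfloor,\qquad y^j=y^{j-1}-t_jr^j .$$
The coordinates of $y^j$ lie in $[0,t_j]$, so every $r^j$ has height at most $K$. Successful probes of $t_1r^1,\dots,t_\ell r^\ell$ give
$$\|y\|\le\ell\cdot\mathrm{OPT}+n\mu/K^\ell.\tag{2.1}$$
Taking $y=x$, $\mu=1\le\mathrm{OPT}$ and $\ell=m$ proves (a).

**Enumeration.** Let $X$ index the $s$ largest coordinates of $x$ (all of them if $|E|\le s$). A nonempty $a\subseteq X$ belongs to $\mathcal A$ exactly when its incidence vector gives $t^*=1/|a|$. With $2^s$ rays, we either find a violated configuration or learn that the restriction of $x$ to $X$ lies in $\mathcal P$. In the latter case, let $y$ be the restriction of $x$ to $E\setminus X$. Then
$$\|x\|\le\mathrm{OPT}+\|y\|,\qquad y_e\le\mu:=\|x\|/s\quad\forall e.\tag{2.2}$$
In case (b), either $y=\mathbf 0$, or (2.1) with $\ell=m-1$ gives $\|y\|\le(m-1)\mathrm{OPT}+\varepsilon\|x\|$. This proves (b).

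**All roundings.** For (c), start from (2.2). For $t>0$, let $r^t_e=\min\{K,\lfloor y_e/t\rfloor\}$. This is the number of $h\in\{1,\dots,K\}$ with $y_e/h\ge t$. Probe $tr^t$ at the at most $nK$ positive values $t=y_e/h$. Raising $t$ to the next such value leaves $r^t$ unchanged, so success implies $\|r^t\|\le\mathrm{OPT}/t$ for all $t>0$. With $\tau=\varepsilon\|x\|/(nK)$, we obtain
$$H_K\|y\|-\varepsilon\|x\|\le\sum_{e}\sum_{h=1}^K\max\Big\{0,\frac{y_e}h-\tau\Big\}=\int_\tau^\mu\|r^t\|\,dt\le\mathrm{OPT}\cdot\ln\frac{nK}{\varepsilon s}.$$
Since $H_K\ge\max\{1,\ln K\}$, combining this with (2.2) proves (c). □

## 3 Covers that Short Rays Do Not Detect

### 3.1 Adding a Hidden Cover to a Knapsack Family

Give the elements positive weights $w_e\le C$, and consider the *base family* $\mathcal A_0=\{a:\ w(a)\le C\}$. We say that a ray $r$ *exposes* a set $S$ if $r(S)>\max_{a\in\mathcal A_0}r(a)$.

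**Proposition 3.** *Let $S_1,\dots,S_q$ be a random partition of $E$, where $|E|\le n$. Suppose that each fixed $K$-ray exposes some part with probability at most $\pi$. Then $N(n,K,R)\ge1/(3\pi)$ for every $R<w(E)/(qC)$.*

*Proof.* For $\mathcal A_0$, the point $w/C$ is feasible, so $\mathrm{OPT}>qR$. Let $\mathcal A_1$ consist of $\mathcal A_0$ and all subsets of the parts. For $\mathcal A_1$, we have $\mathrm{OPT}\le q$. An algorithm of ratio $R$ therefore returns a value above $q$ with probability at least $2/3$ on $\mathcal A_0$, and at most $1/3$ on $\mathcal A_1$.

Fix an oracle for $\mathcal A_0$. On a ray that exposes no part, its answer is also valid for $\mathcal A_1$, and we let the oracle for $\mathcal A_1$ give that answer. Once the algorithm's random choices are fixed, its at most $N$ rays on $\mathcal A_0$ do not depend on the partition. The two executions thus differ with probability at most $N\pi$, which must be at least $1/3$. □

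### 3.2 Ladders

Each hidden part will spread its weight over many scales, of which a $K$-ray can follow only a few.

**Definition 2.** Positive integers $k_1<\dots<k_L$ form a *$(K,\psi)$-ladder* if
$$\sum_{j=1}^Lk_j\min\{K,\lfloor\lambda/k_j\rfloor\}\le\psi\lambda\qquad\forall\lambda\ge0.\tag{3.1}$$
A *ladder set* consists of $k_j$ elements of weight $1/k_j$ for each $j$. Its total weight is $L$.

Taking $\lambda=k_1$ shows that $\psi\ge1$.

**Proposition 4.** *If $k_{j+1}\ge\theta k_j$ for all $j$, where $\theta>1$, then (3.1) holds both with $\psi=1+\frac K{\theta-1}$ and with $\psi=\frac\theta{\theta-1}H_K$.*

*Proof.* The sum vanishes if $\lambda<k_1$. Otherwise, let $i$ be the last index with $k_i\le\lambda$. Term $i$ is at most $\lambda$, later terms vanish, and earlier terms total at most $K\sum_{j<i}k_j\le K\lambda/(\theta-1)$. This gives the first value. For the second, the sum equals
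$$\sum_{h=1}^K\ \sum_{j:\,k_j\le\lambda/h}k_j\ \le\ \sum_{h=1}^K\frac\lambda h\cdot\frac\theta{\theta-1}.\qquad\square$$

For $0<\varepsilon<1$, we will use two kinds of ladder.

- A *steep* ladder has $\theta\ge1+K/\varepsilon$. We take $\psi=1+\varepsilon$.
- A *gentle* ladder has $k_{j+1}=\lceil(1+\varepsilon)k_j\rceil$. We take $\psi=(1+\varepsilon)H_K/\varepsilon$.

A gentle ladder satisfies $k_{j+1}+\frac1\varepsilon\le(1+\varepsilon)(k_j+\frac1\varepsilon)$. We record that
$$k_L\le e^{\varepsilon(L-1)}\Big(k_1+\frac1\varepsilon\Big),\qquad\psi+3\varepsilon\le\frac{(1+4\varepsilon)H_K}\varepsilon.\tag{3.2}$$

### 3.3 What a Ray Has to Guess

Fix a $(K,\psi)$-ladder with $k_1\ge1/\varepsilon$, and set $C=\psi+3\varepsilon$. Consider a ground set whose weights are all among the values $1/k_j$.

Given $r\in\{0,\dots,K\}^E$, order its support by non-increasing $r_e/w_e$, breaking ties by a fixed rule. Let $T(r)$ be the longest prefix of weight at most $C$; this is the greedy knapsack solution. Let $\lambda(r)$ be the ratio $r_e/w_e$ of the next element, or $0$ if $T(r)$ is the whole support.

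The next proposition is the key step. It shows that a short ray can expose a ladder set only if the greedy solution already overlaps that set.

**Proposition 5.** *If $S$ is a ladder set with $w(S\cap T(r))\le\varepsilon$, then $r(T(r))\ge r(S)+\varepsilon\lambda(r)$.*

*Proof.* Write $T=T(r)$ and $\lambda=\lambda(r)$. The claim is clear if $\lambda=0$. Otherwise $w(T)>C-\varepsilon$, since all weights are at most $\varepsilon$. The sum $\Delta=\sum_{e\in T}(r_e-\lambda w_e)$ has non-negative terms, so
$$r(T)\ge\Delta+(\psi+2\varepsilon)\lambda,\qquad r(S\cap T)\le\Delta+\varepsilon\lambda.$$
For $e\notin T$, the coefficient $r_e$ is an integer bounded by both $K$ and $\lambda w_e$. Hence (3.1) gives $r(S\setminus T)\le\psi\lambda$. Adding the bounds on the two parts of $S$ proves the claim. □

**Proposition 6.** *With the same ladder and capacity, let $q=\lceil8C/\varepsilon\rceil$ and $n\ge q(1+\sum_jk_j)$. Then*
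$$N(n,K,R)\ge e^{\varepsilon k_1}/(3q)$$
*for every $R<L/C$. If $k_1\ge K/\varepsilon$, this holds for every $R<(L+1)/C$.*

*Proof.* For each $j$, create $k_j$ rows of $q$ elements of weight $1/k_j$. Distribute each row among $S_1,\dots,S_q$ by an independent, uniformly random bijection. Every part is a ladder set, and $w(E)=qL$.

Fix a $K$-ray $r$ and a part $S$, and let $T=T(r)$. The variable $Z=k_1w(S\cap T)$ is a sum of independent $[0,1]$-valued variables, one per row. Its mean is $k_1w(T)/q\le\varepsilon k_1/8$. The Chernoff bound gives
$$\Pr[Z\ge\varepsilon k_1]\le(e/8)^{\varepsilon k_1}\le e^{-\varepsilon k_1}.$$
Outside this event, Proposition 5 shows that $S$ is not exposed, because $T\in\mathcal A_0$. Proposition 3 with $\pi=qe^{-\varepsilon k_1}$ proves the first claim.

For the second claim, add one more row of $q$ *heavy* elements of weight $1$, so that $w(E)=q(L+1)$. Each part $S$ is now a ladder set $S'$ plus one heavy element. Compute $T$ and $\lambda$ from the non-heavy elements only, and suppose $w(S'\cap T)\le\varepsilon$.

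- If $\lambda>0$, then $\lambda\ge k_1$, since $\lambda$ is a positive integer divided by a weight of at most $1/k_1$. Proposition 5 gives $r(T)\ge r(S')+K\ge r(S)$.
- If $\lambda=0$, the elements of $S$ in the support of $r$ weigh at most $1+\varepsilon\le C$. They form a base configuration of profit $r(S)$.

In neither case is $S$ exposed, so the same value of $\pi$ applies. □

## 4 The Height Thresholds

### 4.1 Constant Ratios

**Theorem 1.** *Fix an integer $m\ge1$ and a real $R\in(m,m+1)$. There is a constant $A$ such that:*

1. *if $K\ge An^{1/m}$, then $N(n,K,R)=O(n^2\log n)$;*
2. *if $1\le K\le n^{1/m}/A$, then $N(n,K,R)=\exp(\Theta(n/K^{m-1}))$.*

*All constants depend only on $R$.*

*Proof.* The first claim follows from Propositions 1 and 2(a), once $m+A^{-m}<R$.

In the second case we have $n/K^{m-1}\ge n^{1/m}$, so polynomial factors are absorbed in $\exp(O(n/K^{m-1}))$. The upper bound then follows from Propositions 1 and 2(b), applied with $m/(1-\varepsilon)<R$.

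For the lower bound, choose $\varepsilon$ with $(m+1)/(1+4\varepsilon)>R$. Put $C=1+4\varepsilon$, $q=\lceil8C/\varepsilon\rceil$ and $\theta=\lceil2/\varepsilon\rceil K$. Take the steep ladder
$$L=m,\qquad k_1=\Big\lfloor\frac n{2q\theta^{m-1}}\Big\rfloor,\qquad k_j=k_1\theta^{j-1}.$$
Since $n/K^{m-1}\ge A^mK$, a large enough $A$ ensures both $k_1\ge K/\varepsilon$ and $\varepsilon k_1-\ln(3q)=\Omega(n/K^{m-1})$. Moreover, $q(1+\sum_jk_j)\le2qk_m\le n$. The second claim of Proposition 6 completes the proof. □

### 4.2 Logarithmic Ratios

**Theorem 2.** *Let $K=n^{o(1)}$, fix $\gamma>0$, and let $R=\gamma\ln n/H_K$. If $\gamma>1$, then $N(n,K,R)$ is polynomial in $n$. If $\gamma<1$, then $N(n,K,R)=\exp(n^{1-\gamma+o(1)})$.*

*Proof.* The hypothesis on $K$ gives $\ln n/H_K\to\infty$. For $\gamma>1$, apply Propositions 1 and 2(c) with $s=1$ and small constants $\varepsilon,\eta$.

Let $\gamma<1$, and fix $0<\delta<\min\{\gamma,1-\gamma\}$. The same propositions with $s=\lceil n^{1-\gamma+\delta}\rceil$ give ratio
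$$\frac{1+\eta}{1-\varepsilon}\,(\gamma-\delta+o(1))\frac{\ln n}{H_K}.$$
This is below $R$ for small $\varepsilon,\eta$ and large $n$, and it uses $2^sn^{O(1)}$ rays.

For the lower bound, choose $\varepsilon$ with $(\gamma+\delta/2)/(1+4\varepsilon)>\gamma$. Take the gentle ladder with
$$k_1=\lceil n^{1-\gamma-\delta}\rceil,\qquad L=\Big\lceil\frac{(\gamma+\delta/2)\ln n}\varepsilon\Big\rceil.$$
In Proposition 6, both $L$ and $q$ are $O(\log n)$. By (3.2), the construction needs at most $n^{1-\delta/2+o(1)}\le n$ elements, and $L/C>R$. Hence $N\ge\exp(\varepsilon n^{1-\gamma-\delta})/(3q)$. As $\delta$ can be arbitrarily small, the two bounds match. □

### 4.3 Ratios Close to One

Once $K$ is much larger than $n$, a ray can force the oracle to select any known configuration. We therefore need a different construction. It uses a chain of exchanges that works like a borrow in binary subtraction. To make every exchange expensive, a ray must double its coefficients along the chain.

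**Theorem 3.** *Let $n$ be large and $2^{-n/\ln^2n}\le\varepsilon\le1/72$.*

1. *If $K\ge2n/\varepsilon$, then $N(n,K,1+\varepsilon)=O(n^2\log(n/\varepsilon))$.*
2. *If $K\le n/(5000\varepsilon)$, then $N(n,K,1+\varepsilon)=\exp(\Omega(n/\log\frac1\varepsilon))$.*

*Proof.* The first claim follows from Propositions 1 and 2(a), with $m=1$ and $\eta=\varepsilon/3$. For the second, put
$$J=\Big\lfloor\log_2\frac1{36\varepsilon}\Big\rfloor\ge1,\qquad d=\Big\lfloor\frac n4\Big\rfloor-1,\qquad u=\Big\lfloor\frac n{32J}\Big\rfloor.$$
Then $u=\Omega(\ln^2n)$, $d\ge n/8$, and $K/2^J\le72\varepsilon K\le d/8$.

**The instance.** The ground set consists of:

- $d$ *light* pairs, with elements of weight $1/(2d)$;
- for each $j=1,\dots,J$, a *class* of $8u$ pairs, with elements of weight $2^{j-1}/u$;
- one *heavy* pair, with elements of weight $2^J$.

There are $2d+16uJ+2\le n$ elements. Split each pair between $S_1$ and $S_2$, uniformly and independently. Both parts have weight $W=9\cdot2^J-\frac{15}2$. Set $C=W-\frac14$. Then
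$$\frac{w(E)}{2C}>1+\frac1{4W}>1+\frac{2^{-J}}{36}\ge1+\varepsilon.$$

Fix a $K$-ray $r$ and a part $S$. Let $U$ be the set of light elements with $r_e>0$. If $|U|\le d/2$, the elements of $S$ in the support of $r$ weigh at most $W-\frac12+\frac14=C$, so $S$ is not exposed. Assume from now on that $|U|>d/2$.

**The typical event.** Sort class $j$ by $r$ and split it into a lower and an upper half. Let $\mu_j$ be the largest coefficient in the lower half. Consider the conditions:

(i) $|U\setminus S|\ge d/8$;

(ii) for each $j$, the part $S$ contains at least $u$ elements of the lower half of class $j$.

The count in (i) has mean above $d/4$, and each count in (ii) has mean $4u$. Each pair contributes either a constant or an independent fair bit. By Hoeffding's inequality, the conditions fail with probability at most
$$e^{-d/32}+Je^{-2u}\le(J+1)e^{-u/8}.$$
Since $S$ contains exactly half of each class, (ii) also leaves at least $u$ elements of each upper half outside $S$.

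**The exchanges.** Assume (i) and (ii). For $j\le J$, exchange $j$ removes from $S$ exactly $u$ lower elements of class $j$, and adds $u$ upper elements of every class $i<j$. Exchange $J+1$ removes the heavy element and adds $u$ upper elements of every class. Exchange $j$ changes the weight by $-2^{j-1}+\sum_{i<j}2^{i-1}=-1$.

Put $g_j=u\mu_j$ for $j\le J$, and $g_{J+1}=K$. Exchange $j$ loses a profit of at most $g_j-\sum_{i<j}g_i$. If all these quantities exceeded $K/2^J$, induction would give $g_j>2^{j-1}K/2^J$ for all $j$, which is false for $j=J+1$. So some exchange loses at most $K/2^J\le d/8$.

Perform this exchange, and then add all missing light elements. The resulting set has weight $W-\frac12\le C$. By (i), its profit is at least $r(S)$. Thus $S$ is not exposed.

Proposition 3 now gives $N\ge e^{u/8}/(6(J+1))$. This proves the claim, since $u=\Omega(\ln^2n)$ and $J\le n$. □

## 5 Explicit Set-Covering Problems

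### 5.1 A Hard LP with an Easy Intersection Sub-problem

An algorithm with a full description of $\mathcal A$ might seem able to bypass these bounds. We now encode the hidden cover by the satisfying assignments of a formula. By Proposition 5, any ray that exposes a part reveals enough of it to decode the assignment.

We use the following theorem of Guruswami and Sudan [10]. *Given $t$ distinct points of $\mathbb F_q^2$ and an integer $v\ge1$, one can list, in time polynomial in $t$, $v$ and $q$, all polynomials of degree at most $v$ whose graph contains more than $\sqrt{vt}$ of the points.* The points may share their first coordinate.

**Theorem 4.** *Consider either of the following settings:*

*(a) $K$ is fixed, and $R=\gamma\ln n/H_K$ for a fixed $\gamma\in(0,1)$;*

*(b) $K=\lfloor n^\alpha\rfloor$ and $1\le R<m+1$, for fixed $R$, a fixed integer $m\ge1$ and a fixed rational $\alpha\in(0,1/m)$.*

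*There is a class of succinctly described instances, with the $n$ elements listed in the input, for which the intersection sub-problem on $K$-rays is solvable exactly in polynomial time, while approximating $\mathrm{OPT}$ within ratio $R$ is NP-hard.*

*Proof.* Let $\varphi$ be a CNF formula with $v$ variables. By adding dummy variables, we may assume that $v$ is large. Choose a prime $q\in[v^2,2v^2]$. Fix a small rational $\varepsilon$, and then a large integer $D$.

**Parameters.** We use a ladder $k_j=q\kappa_j$ with $\kappa_1=1$, and the capacity $C=\psi+3\varepsilon$. Multiplying a ladder by $q$ preserves (3.1). The instance will have $n=q^2\sum_j\kappa_j$ elements.

In setting (a), let $(\kappa_j)$ be gentle, with $L=D\lceil\log_2q\rceil$ and $D\ge3/\varepsilon^2$. By (3.2), $\ln n\le\varepsilon L+3\ln q\le(1+\varepsilon)\varepsilon L$. Hence
$$\frac LC\ge\frac{\ln n}{(1+\varepsilon)(1+4\varepsilon)H_K}>R.$$

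In setting (b), let $L=m+1$ and $\kappa_j=q^{D(j-1)}$, with $D>\alpha(2+mD)$. Then $K\le2q^{\alpha(2+mD)}\le\varepsilon(q^D-1)$. The ladder is therefore steep, and $L/C=(m+1)/(1+4\varepsilon)>R$.

In both settings, $n$ is polynomial in $v$, $k_1=q\ge1/\varepsilon$, and $vLC/q\le\varepsilon^2$.

**The instance.** For each $j$, create $\kappa_j$ *blocks*, each a copy of $\mathbb F_q^2$ with elements of weight $1/k_j$. The total weight is $qL$. For a polynomial $p$ over $\mathbb F_q$, let $S_p$ consist of the graph of $p$ in every block. This is a ladder set.

Call $p=c+\sum_{i=1}^vy_iX^i$ *valid* if $c\in\mathbb F_q$ and $y\in\{0,1\}^v$ satisfies $\varphi$. Let $\mathcal A$ consist of $\mathcal A_0$ and all subsets of the sets $S_p$ with $p$ valid.

If $\varphi$ is unsatisfiable, then $\mathcal A=\mathcal A_0$ and $\mathrm{OPT}\ge qL/C>qR$. If $y$ satisfies $\varphi$, the $q$ choices of $c$ give a partition of the ground set, so $\mathrm{OPT}\le q$. Approximation within ratio $R$ is therefore NP-hard.

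**The sub-problem.** Given a $K$-ray $r$, maximize $r$ over $\mathcal A_0$ by profit-indexed DP, which has at most $nK+1$ profit values. It remains to find the valid polynomials $p$ for which $r$ exposes $S_p$. By Proposition 5, each of them satisfies $w(S_p\cap T)>\varepsilon$, where $T=T(r)$.

For a block $B$, let $w_B$ be the weight of one of its elements, and let $t_B=|T\cap B|$. Then $\sum_Bw_B=L/q$ and $\sum_Bw_Bt_B\le C$. If $|S_p\cap T\cap B|\le\sqrt{vt_B}$ held in every block, the Cauchy–Schwarz inequality would give
$$w(S_p\cap T)\le\sum_Bw_B\sqrt{vt_B}\le\sqrt{vLC/q}\le\varepsilon.$$
Thus $p$ appears in the Guruswami–Sudan list of $T\cap B$ for some block $B$. We compute all these lists and keep the valid polynomials. The best of their sets $S_p$ and of the DP solution maximizes $r$ over $\mathcal A$. □

These ratios cannot be increased. With a polynomial intersection routine, Section 2 reaches in polynomial time every $\gamma>1$ for fixed $K$, and every fixed ratio above $m+1$ when $\alpha>1/(m+1)$.

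**Corollary.** *For every fixed $K\ge1$, there is a class of instances whose intersection sub-problem is polynomial on $K$-rays and NP-hard, under Turing reductions, on $(K+1)$-rays.*

*Proof.* Use setting (a) with $H_K/H_{K+1}<\gamma<1$. Then $R=\gamma'\ln n/H_{K+1}$ with $\gamma'>1$. By Propositions 1 and 2(c), ratio $R$ is reached in polynomial time with an oracle for $(K+1)$-rays. □

### 5.2 Cutting-Stock and Elastic Cutting-Stock

We return to the cutting problems of [16]. The IRM reports lower bounds of the form $t^*\|r\|$. These are limited even on pure Bin-Packing, however many rays are tried.

**Proposition 7.** *Given a $(K,\psi)$-ladder and an integer $q\ge1$, consider the Bin-Packing instance with capacity $1$ and with $qk_j$ unit-demand items of weight $1/k_j$ for each $j$. Then $\mathrm{OPT}=qL$, while every $K$-ray satisfies $t^*\|r\|\le q\psi+L$. This holds whether or not patterns may repeat an item.*

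*Proof.* The items exactly fill $qL$ bins, so $\mathrm{OPT}=qL$. Let $\lambda=1/t^*$ be the largest profit of a pattern. Fewer than $k_j$ items of weight $1/k_j$ have $r_e>\lambda/k_j$, because any $k_j$ of them form a pattern. These items fit in one bin, so their total profit is at most $\lambda$. By (3.1), the remaining items of all weights have total profit at most $q\psi\lambda$. Hence $\|r\|\le(q\psi+L)\lambda$. □

Take the steep ladder $k_j=(\lceil2/\varepsilon\rceil K)^{j-1}$, with $L=m+1$ and $q=\lceil L/\varepsilon\rceil$. For fixed $m$ and $\varepsilon$, the instance has $O(K^m)$ items, and every $K$-ray misses the optimum by a factor of at least $(m+1)/(1+2\varepsilon)$. In particular, the 10% gap measured in the experiments of [16] requires height $\Omega(n)$ in the worst case.

With non-unit costs, even an unlimited number of returned constraints may be useless. In Elastic Cutting-Stock, a pattern $a$ costs $f(w(a)/C)$, where $f$ is non-decreasing and equal to $1$ on $[0,1]$. Below, patterns respect the unit demands, as in [16, Algorithm 3]. The extended capacity is large enough to hold all items, whereas the experiments of [16] use $2C$.

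**Proposition 8.** *Given a $(K,\psi)$-ladder and $\varepsilon>0$, there are two Elastic instances on $\sum_jk_j$ items, differing only in $f$, whose optima differ by a factor of at least $L/(\psi+\varepsilon)$. Every $K$-ray has the same step length and the same first-hit constraints in both.*

*Proof.* Take one ladder set of items, with $C=1/k_L$. Let $f(y)=\max\{1,y\}$ and $f'=\min\{f,(\psi+\varepsilon)k_L\}$.

For $f$, the dual polytope is the box $\mathbf 0\le x\le k_Lw$, whose optimum is $k_LL$. For $f'$, the polytope lies inside this box, and the pattern containing all items bounds the optimum by $(\psi+\varepsilon)k_L$.

Let $tr$ be the point where a $K$-ray leaves the box. Inequality (3.1) with $\lambda=k_L/t$ gives $\|tr\|\le\psi k_L$. Every constraint on which the two instances differ has cost at least $(\psi+\varepsilon)k_L$ in both, so it is slack at $tr$. □

## 6 Conclusions

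For Set-Covering with unit costs and demands, we located the ray heights at which polynomially many intersection sub-problems become sufficient. The threshold is of order $n^{1/m}$ for a fixed ratio between $m$ and $m+1$, and of order $n/\varepsilon$ for ratio $1+\varepsilon$ in the range of Theorem 3. At subpolynomial height $K$, the best ratio is $(1+o(1))\ln n/H_K$. No choice of rays or stabilization technique can improve these bounds within the ray model. The small heights observed in [16] must therefore come from the structure of the instances tested.

Three questions remain. We did not determine the behavior inside the constant-factor windows around the thresholds. The exponent $n/\log\frac1\varepsilon$ in Theorem 3 may not be tight. Finally, our lower bounds concern rays from the origin, and they do not cover projections from arbitrary interior points as in [17].
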